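# Instance optimality of the empirical interpolation method for totally nonnegative dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the empirical interpolation method (EIM) is instance optimal, up to twofold oversampling, for every bounded dictionary generated by a totally nonnegative kernel. With exact greedy selection, its uniform error after $2n-1$ steps is at most $320$ times the error of best approximation from the best space spanned by $n$ dictionary elements. No Lebesgue constant, smoothness condition or decay assumption is involved. For the rational EIM, on arbitrary positive training sets and with positive weights that keep the dictionary bounded, the same factor holds against all approximations of the dictionary with $n$ common complex poles. For a bounded subset of a Hilbert space with a totally nonnegative Gram kernel, $2n-1$ steps of the reduced basis greedy algorithm come within a factor $6$ of the Kolmogorov $n$-width. With $n+k-1$ steps our factors are exponential in $n/k$, and examples show that this dependence is necessary.

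**Key words.** empirical interpolation method, rational approximation, total positivity, instance optimality, complete pivoting, reduced basis method

**MSC codes.** 41A20, 41A46, 15B48, 65D05

## 1. Introduction

Solvers for fractional diffusion and for matrix functions often rest on partial fractions $\sum_i c_i/(x+b_i)$. If a family of functions is approximated with common poles, one set of shifted linear systems serves the whole family, and the number of poles governs the cost. A. Li and Y. Li [13] proposed to select these poles by applying the empirical interpolation method (EIM) of [3] to the dictionary $\{(\eta+b)/(x+b)\}_{b>0}$ on $[\eta,1]$. For this rational EIM (rEIM) they proved an error bound of order $\exp(-c\sqrt n)$, multiplied by factors containing the Lebesgue constants of all steps. A basic question remains. On the training sets that are actually used, how do the greedy poles compare with the best ones?

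The general theory does not answer this question. The estimates in [14, 16] involve Lebesgue constants, which can equal $2^n-1$ [17]. Y. Li, Wang and Zhang [15] control these constants by adding node exchanges to the algorithm. The original EIM is Gaussian elimination with complete pivoting, whose direct comparison with the best rank-$n$ error carries a factor $4^n$ [7]. Gilles [11] bounds the smallest error among the first $n$ steps by the geometric mean of the leading singular values. This preserves algebraic decay but turns $\rho^n$ into $\rho^{n/2}$. In Hilbert spaces, the greedy error can exceed the Kolmogorov width $d_n$ by a factor of order $2^n$ [5], and after $2n$ steps it is at most $\sqrt{2d_n}$ for subsets of the unit ball [8].

Direct comparisons with polynomial or constant factors are known for best or maximal-volume subsets [20, 21, 25]. Optimal cross approximations were identified in certain norms for totally positive kernels [18] and for the Cauchy kernel [19]. None of these results concerns the greedy choice. The problem list [1] asks for the convergence rate of complete pivoting on one totally positive kernel, the fermionic kernel, and records a related manuscript of Pendyala [22]. We know that manuscript only through [1], and we claim no priority for rates on particular kernels or for the elementary Lemma 4.1.

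We answer the question using only one property of the rational dictionary: all minors of its kernel are nonnegative. Let $E_n$ be the EIM error over the dictionary, and let $\tau_n$ be the error of best approximation from the best space spanned by $n$ dictionary elements. For every bounded totally nonnegative kernel and exact greedy selection, we prove
$$
E_{n+k-1}\le 20\cdot16^{n/k}\,\tau_n\qquad(n,k\ge1).\tag{1.1}
$$
In particular, $E_{2n-1}\le320\,\tau_n$. The estimate holds for each instance and each $n$, whatever the training sets, the normalization and the Lebesgue constants. It covers dictionaries of partial fractions, exponentials, powers, Gaussians and truncated powers in one variable. To our knowledge, such a constant-factor comparison is new even for the rEIM.

Estimating a product of pivots by a determinant is a known device [8, 11]. We combine it with two determinant inequalities. The first shows that complete pivoting on a totally nonnegative kernel loses at most a factor $4^{n-1}$ against the largest minor of order $n$. For general Gram matrices, the guarantee in [6] is $(n!)^2$. This step was suggested by the Erdős–Turán inequality for adjacent Lagrange polynomials [9], and its proof uses the Temperley–Lieb immanants of Rhoades and Skandera [24]. See [10] for related inequalities. The second inequality converts best uniform approximation into a bound on minors, without estimating the norm of any projection.

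We write $F(I,J)$ for the submatrix of a kernel $F$ with rows $I$ and columns $J$ listed in nondecreasing order, and $V_n(F)$ for the supremum of its minors of order $n$. Section 2 states the main theorems and section 3 gives applications. The theorems are proved in section 4, and section 5 examines their sharpness.

## 2. Empirical Interpolation for Totally Nonnegative Dictionaries

Let $X$ and $Y$ be totally ordered sets. A kernel $K:X\times Y\to\mathbb R$ is *totally nonnegative* (TN) if $\det K(I,J)\ge0$ for all finite lists $I,J$ of equal length. This property survives restriction to subsets and multiplication by $w(x)v(y)$ with $w,v>0$.

Fix a training set $\mathcal B\subset Y$ such that $K$ is bounded on $X\times\mathcal B$. Put $g_y=K(\cdot,y)$ and $\mathcal D=\{g_y\}_{y\in\mathcal B}$, and let $\|\cdot\|$ be the supremum norm on $X$.

**Algorithm 2.1 (EIM).** Fix $\gamma\in(0,1]$ and set $\Pi_0=0$. For $t=0,1,\dots$:

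1. Set $R_t(\cdot,y)=g_y-\Pi_tg_y$ and $E_t=\sup_{y\in\mathcal B}\|R_t(\cdot,y)\|$. If $E_t=0$, stop and set all later errors to zero.
2. Choose $y_{t+1}\in\mathcal B$ with $\|R_t(\cdot,y_{t+1})\|\ge\gamma E_t$.
3. Choose a maximizer $x_{t+1}\in X$ of $|R_t(\cdot,y_{t+1})|$.
4. Let $\Pi_{t+1}$ be interpolation at $x_1,\dots,x_{t+1}$ from $\operatorname{span}\{g_{y_1},\dots,g_{y_{t+1}}\}$.

We assume that these choices are possible, as they are for finite training sets. Ties may be broken arbitrarily. Exact greedy selection is the case $\gamma=1$. The residuals obey the elimination formula
$$
R_{t+1}(x,y)=R_t(x,y)-\frac{R_t(x,y_{t+1})\,R_t(x_{t+1},y)}{R_t(x_{t+1},y_{t+1})}.\tag{2.1}
$$
As in [13], let $\|\cdot\|_{\mathscr L_1(\mathcal D)}$ be the norm whose unit ball is the closed symmetric convex hull of $\mathcal D$. By linearity and continuity,
$$
\|f-\Pi_tf\|\le E_t\,\|f\|_{\mathscr L_1(\mathcal D)},
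$$
so it suffices to estimate $E_t$.

### 2.1. Error Estimates of the EIM

Our main benchmark is
$$
\tau_n=\inf_{z_1,\dots,z_n\in Y}\ \sup_{y\in\mathcal B}\ \inf_{c\in\mathbb R^n}\Big\|g_y-\sum_{i=1}^nc_ig_{z_i}\Big\|.
$$
The competitor may take its parameters outside the training set, and it need not interpolate.

**Theorem 2.2.** *Let $K$ be TN on $X\times Y$ and bounded on $X\times\mathcal B$. For all $n,k\ge1$, Algorithm 2.1 satisfies*
$$
E_{n+k-1}\le\frac{20}{\gamma}\Big(\frac{16}{\gamma}\Big)^{n/k}\tau_n .
$$
*In particular, $\tau_{2n-1}\le E_{2n-1}\le320\,\gamma^{-2}\tau_n$.*

We also compare with arbitrary subspaces. Let $d_n$ be the Kolmogorov $n$-width of $\mathcal D$ in the supremum norm. Let $s_n$ be the supremum of the $(n+1)$-st singular value of the matrix $[\mu(x)^{1/2}K(x,y)\nu(y)^{1/2}]$ over finitely supported probability measures $\mu$ on $X$ and $\nu$ on $\mathcal B$. Up to an absolute constant, the $s_n$ are the Hilbert numbers used in [25].

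**Theorem 2.3.** *Under the assumptions of Theorem 2.2,*
$$
E_{n+k-1}\le\frac2\gamma\Big(\frac8\gamma\Big)^{n/k}(n+k)\min\Big\{\frac{d_n}{\sqrt k},\,s_n\Big\},\qquad E_n\ge\frac ke\,s_{n+k-1}.
$$
*In particular, $E_{2n-1}\le32\gamma^{-2}\min\{\sqrt n\,d_n,\ n\,s_n\}$ and $E_n\ge e^{-1}n\,s_{2n-1}$.*

Thus the EIM error is determined by $n s_n$, up to constants and a doubling of the index.

**Remark 2.4.** The proofs in section 4.4 give two refinements.

(i) In Theorem 2.2, one may compute $\tau_n$ with $X$ and $\mathcal B$ replaced by the first $n+k$ selected nodes and parameters.

(ii) If the pivots only satisfy $|R_t(x_{t+1},y_{t+1})|\ge\gamma E_t$, the upper bounds hold for $\min_{n\le t<n+k}E_t$. This allows inexact searches for the nodes as well.

### 2.2. Reduced Basis Greedy Algorithm

Let $\{u_y\}_{y\in\mathcal B}$ be a bounded subset of a Hilbert space $\mathcal H$, with Kolmogorov widths $d_n^{\mathcal H}$. The weak greedy algorithm forms
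$$
\mathcal H_t=\operatorname{span}\{u_{y_1},\dots,u_{y_t}\},\qquad\sigma_t=\sup_{y\in\mathcal B}\operatorname{dist}(u_y,\mathcal H_t),
$$
and chooses $y_{t+1}$ with $\operatorname{dist}(u_{y_{t+1}},\mathcal H_t)\ge\gamma\sigma_t$. In this setting the factor $\sqrt n$ of Theorem 2.3 disappears.

**Theorem 2.5.** *If the Gram kernel $\langle u_y,u_{y'}\rangle$ is TN on $\mathcal B\times\mathcal B$, then for all $n,k\ge1$,*
$$
\sigma_{n+k-1}\le\frac1\gamma\sqrt{\frac{2(n+k)}k}\,\Big(\frac{\sqrt8}\gamma\Big)^{n/k}d_n^{\mathcal H}.
$$
*In particular, $\sigma_{2n-1}\le6\gamma^{-2}d_n^{\mathcal H}$.*

## 3. Applications

### 3.1. Rational Approximation with Common Poles

Let $\Sigma,\mathcal B\subset(0,\infty)$ be arbitrary sets, and let $w,v$ be positive weights such that
$$
K(x,b)=\frac{w(x)v(b)}{x+b}
$$
is bounded on $\Sigma\times\mathcal B$. Extend $v$ by $1$ to $Y=(0,\infty)$. Cauchy's determinant formula shows that $K$ is TN. Algorithm 2.1 with $X=\Sigma$ is the rEIM, with errors measured on the set of candidate nodes. The normalization of [13] is $w=1$ and $v(b)=\eta+b$.

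The best error attainable with $n$ common poles is
$$
\rho_n=\inf_Q\ \sup_{b\in\mathcal B}\ \inf_P\ \sup_{x\in\Sigma}\,w(x)v(b)\Big|\frac1{x+b}-\frac{P(x)}{Q(x)}\Big|.
$$
Here $P$ and $Q$ are complex polynomials, $\deg P\le n-1$, $\deg Q\le n$, and $Q$ has no zero on $\Sigma$.

**Corollary 3.1.** *For all $n,k\ge1$, the rEIM satisfies $E_{n+k-1}\le20\gamma^{-1}(16/\gamma)^{n/k}\rho_n$.*

*Proof.* Fix $\varepsilon>\rho_n$, a monic $Q=\prod_i(x-\zeta_i)$ and numerators $P_b$ with errors below $\varepsilon$. Set $\omega_b=Q-(x+b)P_b$. Then $\deg\omega_b\le n$, $\omega_b(-b)=Q(-b)$, and the error at $(x,b)$ equals $K(x,b)|\omega_b(x)/Q(x)|$.

Put $\widetilde Q=\prod_i(x+|\zeta_i|)$. For $x,b>0$, the triangle inequality gives
$$
\widetilde Q(x)\ge|Q(x)|,\qquad|\widetilde Q(-b)|\le|Q(-b)|.
$$
Choose $\theta_b$ with $|\theta_b|\le1$ and $\theta_bQ(-b)=\widetilde Q(-b)$, and let $\widetilde\omega_b$ be the coefficientwise real part of $\theta_b\omega_b$. Then $\widetilde P_b=(\widetilde Q-\widetilde\omega_b)/(x+b)$ is a real polynomial of degree at most $n-1$. The error of $\widetilde P_b/\widetilde Q$ is $K(x,b)|\widetilde\omega_b(x)|/\widetilde Q(x)<\varepsilon$.

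The polynomial $\widetilde Q$ is a limit of polynomials of degree $n$ with distinct negative zeros. Replacing it by a sufficiently close one keeps the errors below $\varepsilon$ at the finitely many selected nodes and parameters. Partial fraction decomposition and Remark 2.4(i) now give the result. ∎

Consequently, among all methods that use one denominator for the unit ball of $\mathscr L_1(\mathcal D)$, the rEIM is optimal up to a constant factor and twice the number of poles. For the full dictionary of [13], this space contains $x^{-s}$ and $(x^s+c)^{-1}$ for $0<s<1$ and $c\ge0$.

Any construction of good poles now yields a bound for the greedy ones. For instance, take $\Sigma\subset[\eta,1]$ with the normalization of [13]. The bound on Zolotarev numbers in [4], together with their Möbius invariance, provides a rational function $r$ of type $(n,n)$ such that
$$
\frac{\max_{[\eta,1]}|r|}{\inf_{(-\infty,0]}|r|}\le4\exp\Big(-\frac{\pi^2n}{\log(16/\eta)}\Big).
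$$
The approximants $(1-r(x)/r(-b))/(x+b)$ show that $\rho_n$ satisfies the same bound. For $\gamma=1$ we obtain
$$
E_{n+k-1}\le80\cdot16^{n/k}\exp\Big(-\frac{\pi^2n}{\log(16/\eta)}\Big).
$$
If the training sets have gaps or clusters that make $\rho_n$ smaller, Corollary 3.1 shows that the rEIM benefits from them automatically.

### 3.2. Other Dictionaries

The following kernels are TN, after reversing the order of one variable where necessary [12]:

- $e^{xy}$, and hence $e^{-tx}$, $x^{-s}$, $e^{-(x-y)^2}$ and the fermionic kernel $e^{-t\omega}/(1+e^{-\omega})$;
- $(x+y)^{-\alpha}$ for $x,y,\alpha>0$;
- the truncated powers $(x-y)_+^m$ for integers $m\ge0$.

Theorems 2.2 and 2.3 apply to each of them, on any training sets and with any positive weights for which the kernel is bounded.

### 3.3. Functions of Self-Adjoint Operators

**Corollary 3.2.** *Let $A$ be self-adjoint on $\mathcal H$ and let $f\in\mathcal H$. Let $\Phi(\lambda,y)$ be Borel in $\lambda$ and TN on $\operatorname{spec}(A)\times\mathcal B$. If the vectors $u_y=\Phi(A,y)f$ are defined and form a bounded set, then the estimates of Theorem 2.5 hold.*

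*Proof.* Let $\mu$ be the spectral measure of $A$ associated with $f$. The Gram kernel is $G(y,y')=\int\Phi(\lambda,y)\Phi(\lambda,y')\,d\mu(\lambda)$. For lists $I,J$ of length $r$, the composition formula [12] gives
$$
\det G(I,J)=\int_{\Lambda=(\lambda_1<\dots<\lambda_r)}\det\Phi(\Lambda,I)\det\Phi(\Lambda,J)\,d\mu^{r}\ge0 .\qquad∎
$$

Examples are bounded families of resolvents $(A+b)^{-1}f$ or trajectories $e^{-tA}f$ with $A\ge0$ and $b,t>0$, and of fractional powers $A^{-s}f$ with $A$ positive definite. For resolvents, the rational Krylov space with $2n-1$ exact greedy shifts is therefore within a factor $6$ of the best $n$-dimensional space for the given $A$, $f$ and $\mathcal B$.

## 4. Convergence Analysis

In sections 4.1 and 4.2, the residuals are defined on $X\times\mathcal B$ by (2.1), with $R_0=K$ and arbitrary nonzero pivots. We write
$$
K_t=|R_t|,\qquad E_t=\sup K_t,\qquad p_t=K_t(x_{t+1},y_{t+1}).
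$$
The list $I+a$ is obtained by inserting $a$ into $I$, with repetition if $a\in I$.

### 4.1. Residual Kernels

The next lemma is a variant of the classical result on Schur complements of TN matrices [23].

**Lemma 4.1.** *Each $K_t$ is TN, and $R_t(x,y)=\alpha_t(x)\beta_t(y)K_t(x,y)$ for some functions $\alpha_t,\beta_t$ with values $\pm1$. Moreover,*
$$
p_t\det K_{t+1}(I,J)=\det K_t(I+x_{t+1},J+y_{t+1}).\tag{4.1}
$$
*If $x_{t+1}$ maximizes $K_t(\cdot,y_{t+1})$, then $E_{t+1}\le E_t$.*

*Proof.* We use induction on $t$. Write $(a,b)=(x_{t+1},y_{t+1})$ and
$$
S(x,y)=K_t(x,y)-K_t(x,b)K_t(a,y)/p_t .
$$
By (2.1), $R_{t+1}(x,y)=\alpha_t(x)\beta_t(y)S(x,y)$. Let $\chi_a(x)=-1$ for $x<a$ and $\chi_a(x)=1$ otherwise, and define $\chi_b$ likewise. Moving row $a$ and column $b$ to the first position and applying Schur's formula gives
$$
\det K_t(I+a,J+b)=p_t\det\big[\chi_a(x)\chi_b(y)S(x,y)\big]_{x\in I,\,y\in J}.
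$$
The left side is nonnegative. Lists of length one show that $\chi_a\chi_bS=|S|=K_{t+1}$. This proves (4.1) and the first two assertions. If $K_t(x,b)\le p_t$ for all $x$, then $S(x,y)$ is a difference of two numbers in $[0,E_t]$, so $E_{t+1}\le E_t$. ∎

Let $X_N$ and $Y_N$ list the first $N$ nodes and parameters. Iterating (4.1) gives
$$
\det K(X_N,Y_N)=p_0\cdots p_{N-1}.\tag{4.2}
$$

### 4.2. Volume of the Selected Submatrix

We use the following result of Rhoades and Skandera.

**Theorem 4.2** ([24]). *Place the points $1,\dots,r,r',\dots,1'$ on a circle in this order. To each noncrossing perfect matching $\pi$ of these points there corresponds a polynomial $\operatorname{Imm}_\pi$ in the entries of an $r\times r$ matrix $B$, which is nonnegative whenever $B$ is TN. For $|I|=|J|$,*
$$
\det B(I,J)\det B(I^c,J^c)=\sum_\pi\operatorname{Imm}_\pi(B),
$$
*where the sum is over those $\pi$ in which each pair contains exactly one point of $I\cup\{j':j\notin J\}$.*

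For a square matrix $B$, let $C_{ij}$ be the minor obtained by deleting row $i$ and column $j$.

**Lemma 4.3.** *Let $B$ be TN of order $r\ge2$. For all $i,j$,*
$$
B_{ij}C_{ij}\le\sum_{|l-i|=1}\ \sum_{|m-j|=1}B_{lm}C_{lm},\qquad 1\le l,m\le r.
$$

*Proof.* Apply Theorem 4.2 with $I=\{i\}$ and $J=\{j\}$. In an admissible matching, a pair of unprimed points must contain $i$, and a pair of primed points must contain $j'$. The numbers of pairs of these two kinds are equal, so both are zero or both are one.

In the first case the matching is the identity $\{\{l,l'\}\}_{l}$, which is admissible exactly when $i=j$. In the second case the two special pairs join neighbours, since any points between their ends would have to be matched among themselves. They are therefore $\{i,l\}$ and $\{j',m'\}$ with $|l-i|=|m-j|=1$. The remaining points are joined in order.

The matching in the second case is also admissible for $(l,m)$, so its immanant occurs in the expansion of $B_{lm}C_{lm}$. If $i=j$, the identity matching occurs in the expansion of $B_{ll}C_{ll}$ for a neighbour $l$ of $i$. Thus every term of $B_{ij}C_{ij}$ appears on the right side, where all terms are nonnegative. ∎

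**Proposition 4.4.** *For any sequence of nonzero pivots,*
$$
V_n(K_0)\le4^{n-1}E_0E_1\cdots E_{n-1}.
$$
*In particular, exact greedy selection gives $\det K(X_n,Y_n)\ge4^{1-n}V_n(K_0)$.*

*Proof.* Let $I,J$ have length $r\ge2$, and put $B=K_t(I+x_{t+1},J+y_{t+1})$. This matrix is TN, even if a row or column is repeated. Let $(i,j)$ be the position of the inserted row and column. Then
$$
B_{ij}=p_t,\qquad C_{ij}=\det K_t(I,J).
$$
For $l\ne i$ and $m\ne j$, the minor $C_{lm}$ retains the inserted row and column. Hence (4.1) gives $C_{lm}\le p_tV_{r-1}(K_{t+1})$. Since $B_{lm}\le E_t$, Lemma 4.3 yields
$$
p_t\det K_t(I,J)\le4E_t\,p_tV_{r-1}(K_{t+1}).
$$
Thus $V_r(K_t)\le4E_tV_{r-1}(K_{t+1})$. Iterate this inequality and use $V_1(K_{n-1})=E_{n-1}$. The last assertion follows from (4.2). ∎

### 4.3. From Best Approximation to Determinants

We first show that a TN matrix with many rows has a combination of rows with small $\ell^1$ norm.

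**Lemma 4.5.** *Let $A$ be a $k\times N$ TN matrix with entries at most $h$. There is $\alpha\in\mathbb R^k$ with $\|\alpha\|_\infty=1$ and $\|A^\top\alpha\|_1\le5hN/k$.*

*Proof.* If $k\le5$ or some row vanishes, a coordinate vector suffices. Otherwise, write row $l$ as $m_lP_l$, where $m_l>0$ and $P_l$ is a probability vector. Put $\mu_l=\sum_iiP_l(i)\in[1,N]$.

Fix $l<k$, write $P=P_l$ and $Q=P_{l+1}$, and set
$$
\Delta(i,j)=P(i)Q(j)-P(j)Q(i),\qquad D(i)=\sum_{j\le i}\big(P(j)-Q(j)\big).
$$
The function $\Delta$ is antisymmetric, and it is nonnegative for $i<j$. Since $P(i)-Q(i)=\sum_j\Delta(i,j)$, we have
$$
\|P-Q\|_1\le2\sum_{i<j}\Delta(i,j),\qquad D(i)=\sum_{j\le i<j'}\Delta(j,j')\ge0 .
$$
Also $D(0)=D(N)=0$ and $\sum_iD(i)=\mu_{l+1}-\mu_l$. Multiply the identity
$$
D(i)+D(i-1)=\sum_j\operatorname{sgn}(i-j)\big(P(j)-Q(j)\big)
$$
by $P(i)$ and sum over $i$. The terms quadratic in $P$ cancel, and $P(i)\le h/m_l$, so
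$$
\sum_{i<j}\Delta(i,j)=\sum_iP(i)\big(D(i)+D(i-1)\big)\le\frac{2h}{m_l}(\mu_{l+1}-\mu_l).
$$
Therefore $m_l\|P_l-P_{l+1}\|_1\le4h(\mu_{l+1}-\mu_l)$. Summing over $l$, we find an index for which
$$
m_l\|P_l-P_{l+1}\|_1\le\frac{4hN}{k-1}\le\frac{5hN}k .
$$
With $m=\min\{m_l,m_{l+1}\}$, take $\alpha_l=m/m_l$, $\alpha_{l+1}=-m/m_{l+1}$, and all other entries zero. ∎

**Lemma 4.6.** *Let $B$ be a TN matrix of order $N=n+k$, and let $W$ consist of $n$ of its columns. Suppose each of the other $k$ columns lies within $\ell^\infty$ distance $\varepsilon$ of the range of $W$. Then*
$$
\det B\le(5\varepsilon)^k\binom Nk V_n(W).
$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. We may assume $\det B>0$. Let $S$ index the $k$ columns outside $W$. By Jacobi's complementary minor identity, the matrix
$$
A_{ji}=(-1)^{i+j}(B^{-1})_{ji}=C_{ij}/\det B,\qquad j\in S,\quad1\le i\le N,
$$
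is TN. Let $h$ be its largest entry, take $\alpha$ from Lemma 4.5, and define
$$
\phi_i=\sum_{j\in S}(-1)^j\alpha_j(B^{-1})_{ji}=(-1)^i(A^\top\alpha)_i .
$$
The functional $\phi$ annihilates the range of $W$ and takes the value $\pm\alpha_j$ on column $j\in S$. Applying it to a column with $|\alpha_j|=1$ gives
$$
1\le\varepsilon\|\phi\|_1\le5\varepsilon hN/k .
$$
Hence $\det B\le5\varepsilon(N/k)\,C_{ij}$ for some $i$ and some $j\in S$. The submatrix defining $C_{ij}$ satisfies the hypotheses with $k-1$ in place of $k$, because deleting a row increases neither the distances nor $V_n(W)$. The induction closes since $\frac Nk\binom{N-1}{k-1}=\binom Nk$. ∎

The competing columns need not be among the selected ones. The next step removes them from the estimate.

**Proposition 4.7.** *Let $M=K(X_N,Y_N)$ be invertible, with $N=n+k$. Suppose there is a set $Z\subset Y$ of at most $n$ parameters such that every column of $M$ lies within $\ell^\infty$ distance $\varepsilon$ of the range of $W=K(X_N,Z)$. Then*
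$$
\det M\le\binom Nn^2(5\varepsilon)^k\,V_n(M).
$$

*Proof.* Discarding dependent columns of $W$ and adding columns of $M$, we may assume that $W$ has exactly $n$ independent columns. Choose rows $I$ with $\det W(I,:)=V_n(W)>0$, and form
$$
T=\begin{pmatrix}M&W\\M(I,:)&0\end{pmatrix}.
$$
Subtracting rows $I$ of the upper block from the lower block shows that $|\det T|=V_n(W)\det M$. Laplace expansion along the last $n$ rows gives
$$
|\det T|\le\sum_{|S|=k}\det M(I,S^c)\,\big|\det[\,M(:,S),\,W\,]\big|.
$$
Each matrix $[\,M(:,S),\,W\,]$ becomes TN when its columns are sorted by parameter. By Lemma 4.6, its determinant has modulus at most $(5\varepsilon)^k\binom NkV_n(W)$. There are $\binom Nk$ terms, and $\det M(I,S^c)\le V_n(M)$. Divide by $V_n(W)$. ∎

### 4.4. Proofs of the Main Theorems

Let $N=n+k$. For the upper bounds we may assume $E_{N-1}>0$. Put $M=K(X_N,Y_N)$. If $p_t\ge\gamma E_t$ for all $t$, then (4.2) and Proposition 4.4 give
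$$
\det M\ge\gamma^NE_0\cdots E_{N-1},\qquad V_n(M)\le4^nE_0\cdots E_{n-1}.
$$
The first $n$ errors cancel, leaving
$$
\gamma^N\,E_n\cdots E_{N-1}\le4^n\,\frac{\det M}{V_n(M)}.\tag{4.3}
$$
For Algorithm 2.1, Lemma 4.1 shows that the left side is at least $\gamma^NE_{N-1}^k$. For the pivots of Remark 2.4(ii), it is at least $\gamma^N(\min_{n\le t<N}E_t)^k$.

*Proof of Theorem 2.2.* For any $\varepsilon>\tau_n$, Proposition 4.7 and $\binom Nn\le2^N$ give
$$
\gamma^{n+k}E_{N-1}^k\le4^{n+N}(5\varepsilon)^k=16^n(20\varepsilon)^k .
$$
Take $k$-th roots and let $\varepsilon\downarrow\tau_n$. The competing space was used only on $X_N\times Y_N$, which proves Remark 2.4(i). ∎

*Proof of Theorem 2.3.* Let $\lambda_1\ge\dots\ge\lambda_N$ be the singular values of $M$. The product $\lambda_1\cdots\lambda_n$ is the spectral norm of the $n$-th compound matrix of $M$. It is therefore at most the Frobenius norm of that matrix, and hence at most $\binom NnV_n(M)$. So (4.3) implies
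$$
\gamma^NE_n\cdots E_{N-1}\le8^n\,2^k\,\lambda_{n+1}\cdots\lambda_N .\tag{4.4}
$$
Uniform measures on $X_N$ and $Y_N$ give $\lambda_{n+1}\le Ns_n$. For $\varepsilon>d_n$, the matrix $M$ is entrywise within $\varepsilon$ of a matrix of rank at most $n$. By the Eckart–Young theorem, $\sum_{i>n}\lambda_i^2\le N^2\varepsilon^2$, and so $\lambda_{n+1}\cdots\lambda_N\le(N\varepsilon/\sqrt k)^k$. These two estimates prove the upper bound.

For the lower bound, fix $\mu,\nu$ and let $F=[\mu(x)^{1/2}R_n(x,y)\nu(y)^{1/2}]$. The determinant of a TN matrix is at most the product of its diagonal entries [23]. By Lemma 4.1, every minor of $R_n$ of order $k$ therefore has modulus at most $E_n^k$. Since $\sum_{|I|=k}\prod_{x\in I}\mu(x)\le1/k!$, and likewise for $\nu$, the $k$-th singular value of $F$ satisfies
$$
\lambda_k(F)^{2k}\le\sum_{|I|=|J|=k}\det F(I,J)^2\le\frac{E_n^{2k}}{(k!)^2}.
$$
As $K-R_n$ has rank at most $n$, we conclude that $s_{n+k-1}\le(k!)^{-1/k}E_n\le eE_n/k$. ∎

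*Proof of Theorem 2.5.* Apply (2.1) to the Gram kernel with pivots $(y_{t+1},y_{t+1})$. Then $R_t$ is the Gram kernel of the components of the $u_y$ orthogonal to $\mathcal H_t$. Thus $E_t=\sigma_t^2$ is nonincreasing and $p_t\ge\gamma^2E_t$. Inequality (4.4) holds with $\gamma^2$ in place of $\gamma$.

Let $\varepsilon>d_n^{\mathcal H}$. Splitting the selected vectors along a suitable $n$-dimensional space writes $M$ as a matrix of rank at most $n$ plus a positive semidefinite matrix of trace at most $N\varepsilon^2$. Hence $\sum_{i>n}\lambda_i\le N\varepsilon^2$, and
$$
\gamma^{2N}\sigma_{N-1}^{2k}\le8^n\,(2N\varepsilon^2/k)^k .
$$
Take $2k$-th roots and let $\varepsilon\downarrow d_n^{\mathcal H}$. ∎

## 5. Sharpness of the Estimates

In this section $\gamma=1$, and $\mathcal B=Y$ indexes the columns of a matrix.

### 5.1. Necessity of Oversampling

**Proposition 5.1.** *Let $k\ge1$, $r\ge2$ and $n=kr$. There is a positive definite TN matrix $K$ of order $n+k$ for which*
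$$
E_{n+k-1}\ge2^{n/k-1}\tau_n>0 .
$$
*Vectors with Gram matrix $K$ satisfy $\sigma_{n+k-1}^2\ge2^{n/k-1}(d_n^{\mathcal H})^2>0$. For $k=1$, the matrix $K$ is a weighted Cauchy matrix as in section 3.1.*

*Proof.* First let $k=1$. Set $\xi_0=0$ and $\xi_i=(-2)^i$ for $1\le i\le r$, and put $\varphi_i(\xi)=\prod_{l<i}|\xi-\xi_l|$. For $\theta\in(0,1)$, define positive weights by
$$
w_0=1,\qquad w_{i+1}\varphi_i(\xi_{i+1})=\theta\,w_i\varphi_i(\xi_i).
$$
For small $\delta>0$, let $G_{ij}=w_iw_j/(1-\delta\xi_i\xi_j)$, with indices ordered by the value of $\xi_i$. The substitution $z_i=(1+\sqrt\delta\,\xi_i)/(1-\sqrt\delta\,\xi_i)$ shows that $G$ is a positive diagonal scaling of $[1/(z_i+z_j)]$. Hence $G$ is positive definite and TN.

By Cauchy's formula, the diagonal residual at $j\notin S$ after eliminating the indices in $S$ is
$$
\delta^{|S|}(1+O(\delta))\,w_j^2\prod_{l\in S}(\xi_j-\xi_l)^2 .\tag{5.1}
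$$
For $l\le j-2$ we have $|\xi_j-\xi_l|\ge3\cdot2^{j-2}\ge|\xi_{j-1}-\xi_l|$. Together with the definition of the weights, this gives
$$
w_j\varphi_i(\xi_j)\le\theta\,w_{j-1}\varphi_i(\xi_{j-1})\qquad(j>i).
$$
The largest entries of a positive definite matrix lie on its diagonal. So, for small $\delta$, the algorithm selects the diagonal pivots $0,1,\dots,r$ in this order.

Put $D_i=w_i\prod_{l\ne i}|\xi_i-\xi_l|$. By (5.1), $E_r=\delta^r(1+O(\delta))D_r^2$. Eliminating $1,\dots,r$ instead leaves the single entry $\delta^r(1+O(\delta))D_0^2$, which bounds both $\tau_r$ and $(d_r^{\mathcal H})^2$. The ratio of these quantities is given by a telescoping product, similar to those used for real Leja points in [2]:
$$
\frac{D_r}{D_0}=\prod_{i=0}^{r-1}\Big(\theta\prod_{l=i+2}^r\frac{|\xi_{i+1}-\xi_l|}{|\xi_i-\xi_l|}\Big)=\theta^r\prod_{l=2}^r\frac{|\xi_{l-1}-\xi_l|}{|\xi_l|}=\theta^r\Big(\frac32\Big)^{r-1}.
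$$
Since $9/4>2$, the claim follows by choosing $\theta$ near $1$ and then $\delta$ small.

For general $k$, let $K$ be the direct sum of $k$ copies of $G$, which is again TN. The algorithm treats each block as above. After $n+k-1$ steps, one block has received exactly $r$ pivots and the others are exhausted, so the error equals the error $E_r$ for $G$. The competitor uses the indices $1,\dots,r$ in every block. Both benchmarks are positive because $K$ has rank greater than $n$. ∎

### 5.2. Kolmogorov Widths and General Dictionaries

**Proposition 5.2.** *Let $N=2n$ be a power of two.*

(i) *There is a TN matrix with $E_{2n-1}\ge\sqrt{2n}\,d_n>0$.*

(ii) *There is a matrix, not TN, with $E_{2n-1}\ge\sqrt{2n}\,\tau_n>0$.*

*Proof.* We use a classical low-rank approximation of the identity. The Sylvester–Hadamard matrix $H$ of order $N$ is symmetric, has trace zero and satisfies $H^2=NI$. Hence $T=I+H/\sqrt N$ has rank $n$ and is entrywise within $N^{-1/2}$ of $I$.

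For (i), take $K=I$. Then $E_{2n-1}=1$ and $0<d_n\le N^{-1/2}$.

For (ii), take $K=[\,I,\ T/4\,]$. The entries of $T/4$ have modulus at most $1/2$. Each step therefore selects a column of $I$ and sets one row of the residual to zero, so $E_{2n-1}=1$. Some $n$ columns of $T/4$ span the range of $T$, which gives $0<\tau_n\le N^{-1/2}$. ∎

Thus the factor $\sqrt n$ in Theorem 2.3 cannot be improved, and Theorem 2.2 fails for general dictionaries.

## 6. Concluding Remarks

For a bounded totally nonnegative dictionary, the unmodified EIM matches the best choice of dictionary elements up to an absolute constant and a doubling of their number. Without oversampling the loss can be exponential, even for weighted Cauchy matrices. When $k$ divides $n$ and $k\le n/2$, the best constant in (1.1) lies between $2^{n/k-1}$ and $20\cdot16^{n/k}$. We have not determined the exact base.

The results assume exact arithmetic and concern the worst case over the dictionary and its symmetric convex hull. They give no bound on the Lebesgue constants and no estimate for targets outside $\mathscr L_1(\mathcal D)$. A single target may also be approximated better with poles chosen for it alone. It remains open which dictionaries in several variables admit an inequality like Proposition 4.4.

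## References

[1] N. Amsel et al., *Linear systems and eigenvalue problems: Open questions from a Simons workshop*, arXiv:2602.05394, version of August 2026.

[2] V. Andrievskii and F. Nazarov, *A simple upper bound for Lebesgue constants associated with Leja points on the real line*, arXiv:2111.04607.

[3] M. Barrault, Y. Maday, N. C. Nguyen and A. T. Patera, *An 'empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations*, C. R. Math. Acad. Sci. Paris 339 (2004), 667–672.

[4] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. 38 (2017), 1227–1248.

[5] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal. 43 (2011), 1457–1472.

[6] A. Çivril and M. Magdon-Ismail, *On selecting a maximum volume sub-matrix of a matrix and related problems*, Theoret. Comput. Sci. 410 (2009), 4801–4811.

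[7] A. Cortinovis, D. Kressner and S. Massei, *On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices*, Linear Algebra Appl. 593 (2020), 251–268.

[8] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx. 37 (2013), 455–466.

[9] P. Erdős and P. Turán, *On interpolation III*, Ann. of Math. 41 (1940), 510–553.

[10] S. M. Fallat and P. K. Vishwakarma, *Inequalities for totally nonnegative matrices: Gantmacher–Krein, Karlin, and Laplace*, arXiv:2305.16485.

[11] M. A. Gilles, *Convergence rates for pivoted QR and LU*, arXiv:2607.26863.

[12] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[13] A. Li and Y. Li, *A new rational approximation algorithm via the empirical interpolation method*, arXiv:2406.19339.

[14] Y. Li, *A new analysis of empirical interpolation methods and Chebyshev greedy algorithms*, arXiv:2401.13985.

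[15] Y. Li, Y. Wang and G. Zhang, *A stabilized empirical interpolation method*, arXiv:2612.41339.

[16] Y. Maday, O. Mula and G. Turinici, *Convergence analysis of the generalized empirical interpolation method*, SIAM J. Numer. Anal. 54 (2016), 1713–1731.

[17] Y. Maday, N. C. Nguyen, A. T. Patera and G. S. H. Pau, *A general multipurpose interpolation procedure: the magic points*, Commun. Pure Appl. Anal. 8 (2009), 383–404.

[18] C. A. Micchelli and A. Pinkus, *Some problems in the approximation of functions of two variables and n-widths of integral operators*, J. Approx. Theory 24 (1978), 51–77.

[19] J. E. Moussa, *Minimax separation of the Cauchy kernel*, arXiv:1909.06911.

[20] S. Neumayer, K. Pozharska and T. Ullrich, *Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm*, arXiv:2609.01578.

[21] S. Neumayer and T. Ullrich, *A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling*, arXiv:2609.15556.

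[22] V. S. Pendyala, *Local-to-global convergence of greedy cross approximation for totally positive kernels*, 2026, as cited in [1].

[23] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.

[24] B. Rhoades and M. Skandera, *Temperley–Lieb immanants*, Ann. Comb. 9 (2005), 451–494.

[25] M. Ullrich, *Skeleton approximation in the Chebyshev norm and Hilbert numbers*, arXiv:2612.08098.
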